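# Polynomial Complexity of the Mixed Spectral CD-DY Conjugate Gradient Method without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed spectral CD-DY method of Liu, Du, and Wang is known to satisfy $\liminf\|g_k\|=0$ under the Wolfe line search. We make this theorem quantitative for functions that are bounded below and have a Lipschitz gradient. For Wolfe parameters with $3\delta<\sigma<1/2$, we then give a look-ahead condition on the step-size, which can always be met, and a finite bisection search that can replace it. With either one, the unchanged and unrestarted directions reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-4})$ iterations, and in $O(\varepsilon^{-3})$ iterations if the level set is bounded. Both orders are attained, in high dimension, by steps that satisfy the look-ahead condition. The convergence is linear under the Polyak–Łojasiewicz inequality. For a particular choice of look-ahead steps, $\lim\|g_k\|=0$ whenever the level set is bounded and the function is constant on no segment in it.

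## 1. Introduction

This paper studies how fast the mixed spectral CD-DY conjugate gradient method converges when it is never restarted, and how that speed depends on the choice of Wolfe step.

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. The iterates are $x_{k+1}=x_k+\alpha_kd_k$, and the step-size $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{1.2}$$

The CD method of Fletcher [2] and the DY method of Dai and Yuan [3] use the parameters

$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

Following the spectral FR method of Du and Chen [4], Liu, Du, and Wang [1] combined these two parameters. Under (1.2), their direction is $d_1=-g_1$ and

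$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad\beta_k=\min\{\beta_k^{\rm CD},\beta_k^{\rm DY}\}.\tag{1.3}$$

Their main theorem [1, Theorem 3.1] states that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz near it. As in [3], the proof sets the harmonic series against the Zoutendijk condition [5]. It therefore guarantees $\|g_k\|\le\varepsilon$ only after $\exp(O(\varepsilon^{-2}))$ iterations.

With exact line searches, (1.3) is the Fletcher–Reeves (FR) method, whose tendency to stall was described by Powell [6]. Das Gupta et al. [7] obtained nonasymptotic bounds for FR with exact line searches on strongly convex functions. For nonconvex functions, polynomial bounds as good as $O(\varepsilon^{-2})$ are available for conjugate gradient methods with restart tests [8, 9]. Those exponents are better than ours, but the tests discard the conjugate direction. We know of no published polynomial bound for (1.3) itself on nonconvex functions.

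Our starting point is that a step with $g_{k+1}^Td_k>0$ damps the memory of (1.3) by a factor that is absent from the DY method. Such an overshooting Wolfe step need not exist. We show, however, that if none is nearby, then the next step is at least twice as long or is already long. This leads to the *look-ahead condition*

$$g_{k+1}^Td_k\ge\tau|g_k^Td_k|\qquad\text{or}\qquad g(x_k+\alpha d_k)^Td_k\le\tau|g_k^Td_k|\quad\text{for all }\alpha\in[\alpha_k,3\alpha_k],\tag{1.4}$$

where

$$\tau>0,\qquad 3\delta+4\tau<\sigma,\qquad\sigma+\tau<\tfrac12.\tag{1.5}$$

Such a $\tau$ exists whenever $3\delta<\sigma<1/2$. For the values $\delta=0.01$ and $\sigma=0.1$ used in [1], one may take $\tau=0.01$.

Theorem 3.1 below strengthens the theorem of [1] for all Wolfe steps. The polynomial bounds of Theorem 3.2 need no further assumption on $f$, but they do need (1.4) or its finite substitute. They are not claimed for arbitrary Wolfe steps.

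Section 2 gives the algorithm, the line searches, and the lemmas. Section 3 proves the convergence theorems. Section 4 shows that the polynomial bounds are sharp for steps satisfying (1.2) and (1.4).

## 2. Algorithm and Lemmas

Let $\Omega=\{x: f(x)\le f_1\}$, $\Delta=f_1-\inf f$, and $D=\operatorname{diam}\Omega$. We allow $D=\infty$.

**Assumption 2.1.** (i) $\Delta<\infty$.

(ii) The gradient is $L$-Lipschitz on the union of the closed balls with center $x\in\Omega$ and radius $\|g(x)\|/L$.

The hypotheses of [1] imply Assumption 2.1. Indeed, $\Omega$ is then compact, so the balls lie in the given neighborhood of $\Omega$ once $L$ is large enough.

**Algorithm 2.2** (see [1]).

*Step 1.* Choose $x_1$ and a tolerance $\mathrm{tol}\ge0$. Set $k=1$.

*Step 2.* If $\|g_k\|\le\mathrm{tol}$, stop. Otherwise form $d_k$ by (1.3).

*Step 3.* Choose $\alpha_k$ satisfying (1.2), set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

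In the analysis we take $\mathrm{tol}=0$ and assume that $g_k\ne0$ for all $k$. The letters $c$ and $C$ denote positive constants that depend only on $\delta,\sigma,\tau$ and may change from line to line. Put

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad U_k=\|u_k\|,\qquad v_k=\frac{u_k}{U_k},\qquad \ell_k=\|x_{k+1}-x_k\|,$$

$$h_k(s)=U_k\,[f(x_k+sv_k)-f_k],\qquad t_k=h_k'(\ell_k)=g_{k+1}^Tu_k.$$

Then $h_k'(0)=-1$, and (1.2) reads $h_k(\ell_k)\le-\delta\ell_k$, $t_k\ge-\sigma$. Condition (1.4) says that $t_k\ge\tau$ or $h_k'\le\tau$ on $[\ell_k,3\ell_k]$. Finally, let

$$b(t)=\begin{cases}1,&t\le0,\\(1+t+t^2)^{-1},&t>0,\end{cases}\qquad b_k=b(t_k),\qquad a_k=1+b_kt_k\in[1-\sigma,\tfrac43].$$

The first lemma refines the descent computation of [1] by retaining the damping factor $b_k$.

**Lemma 2.3.** *Suppose that Assumption 2.1 holds. The directions of Algorithm 2.2 are descent directions, $U_1=1/\|g_1\|$, and*

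$$u_{k+1}=b_ku_k-a_k\frac{g_{k+1}}{\|g_{k+1}\|^2},\tag{2.1}$$

$$U_{k+1}^2\le b_k^2U_k^2+\frac1{\|g_{k+1}\|^2},\qquad \|v_{k+1}-v_k\|\le\frac{2a_k}{\|g_{k+1}\|U_{k+1}},\tag{2.2}$$

$$\ell_k\ge\frac{1-\sigma}{LU_k},\qquad f_k-f_{k+1}\ge\frac{\delta\ell_k}{U_k}.\tag{2.3}$$

*Proof.* Clearly $d_1$ is a descent direction. Suppose that $d_k$ is one, and write $t=t_k$ and $G=\|g_{k+1}\|$. By (1.3),

$$d_{k+1}=-(1+t)g_{k+1}+\frac{G^2}{1+\max\{t,0\}}\,u_k.$$

Thus $-g_{k+1}^Td_{k+1}$ equals $G^2$ if $t\le0$, and equals $G^2(1+t+t^2)/(1+t)$ if $t>0$. This proves descent, and division gives (2.1).

Equivalently, $u_{k+1}=-g_{k+1}/G^2+b_kPu_k$, where $P$ is the orthogonal projection onto $g_{k+1}^\perp$. This gives the first part of (2.2). For the second part, apply

$$\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le\frac{2\|y-z\|}{\|y\|}$$

to $y=u_{k+1}$ and $z=b_ku_k$.

Finally, $1-\sigma\le(g_{k+1}-g_k)^Tu_k\le L\ell_kU_k$. The second part of (2.3) restates the first Wolfe condition. □

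In the rest of this section, Assumption 2.1 and (1.5) are in force. Set

$$\lambda=\frac{1-2\sigma-2\tau}{6}\in\Big(0,\frac16\Big).$$

The next lemma compares the slopes of $f$ along two consecutive search lines. Its range of validity does not shrink when $U_k$ is large.

**Lemma 2.4.** *For any Wolfe step $\ell_k$ and any $0\le s\le2\lambda\|g_{k+1}\|/L$,*

$$h_{k+1}'(s)\le b_kh_k'(\ell_k+s)-\sigma-2\tau.\tag{2.4}$$

*Proof.* Let $G=\|g_{k+1}\|$, $y=x_{k+1}+sv_k$, and $y^+=x_{k+1}+sv_{k+1}$. Both points lie within $G/L$ of $x_{k+1}\in\Omega$. By (2.2),

$$[g(y^+)-g(y)]^Tu_{k+1}\le Ls\|v_{k+1}-v_k\|U_{k+1}\le\frac{2a_kLs}{G}.$$

By (2.1) and $\|g(y)-g_{k+1}\|\le Ls$,

$$g(y)^Tu_{k+1}\le b_kh_k'(\ell_k+s)-a_k+\frac{a_kLs}{G}.$$

Add these inequalities and use

$$a_k\Big(1-\frac{3Ls}G\Big)\ge(1-\sigma)(1-6\lambda)\ge1-\sigma-6\lambda=\sigma+2\tau.\qquad\square$$

We now show that the look-ahead condition can be met, even by a strong Wolfe step.

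**Lemma 2.5.** *Let $s_1$ be the first positive solution of $h_k'(s)=-\sigma$. Let $\ell_k$ be the first solution of $h_k'(s)=\tau$ in $[s_1,3s_1]$ if there is one, and let $\ell_k=s_1$ otherwise. Then (1.2) and (1.4) hold, $|t_k|\le\sigma$, and $h_k'\le\tau$ on $[0,\ell_k]$.*

*Proof.* The number $s_1$ exists because $h_k$ is bounded below. We have $h_k'\le-\sigma$ on $[0,s_1]$ and $h_k'\le\tau$ on $[s_1,\ell_k]$. Hence

$$h_k(\ell_k)\le(-\sigma+2\tau)s_1\le-3\delta s_1\le-\delta\ell_k.$$

The other assertions follow from the definition of $\ell_k$. □

Condition (1.4) involves a whole interval. The following line search has the same effect and uses only finitely many evaluations. It does not require $L$, $D$, or $\Delta$. Its first step is the usual bracketing search for a Wolfe point; see, for example, [12].

**Algorithm 2.6.** Let $\delta_1=3\delta+4\tau$. The input is a trial length $m_k>0$, with $m_1$ arbitrary. Write $h=h_k$.

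*Step 1.* Start with the bracket $[0,\infty]$ and $s=m_k$.

- If $h(s)>-\delta_1s$, make $s$ the right endpoint.
- Otherwise, if $h'(s)<-\sigma$, make $s$ the left endpoint.
- Otherwise, set $\ell=s$ and end the loop.

Repeat with $s$ doubled while the bracket is unbounded, and with its midpoint afterwards. When the loop ends, return $\ell_k=\ell$ if $h'(\ell)\ge\tau$ or if the stopping test holds at $x_k+\ell v_k$.

*Step 2.* Let $h^+$ be the function $h_{k+1}$ that would result from accepting $\ell$. For $m=2\ell,\ell,\ell/2,\dots$, perform these tests in order:

- (a) If $h^+(m)\le-\delta_1m$, return $\ell_k=\ell$ and set $m_{k+1}=m$.
- (b) If $h(\ell+m)-h(\ell)>2\tau m$, go to Step 3.

*Step 3.* Bisect $[\ell,\ell+m]$, treating each midpoint $s$ as follows.

- If $h(s)-h(\ell)>2\tau(s-\ell)$, make $s$ the right endpoint.
- Otherwise, if $h'(s)<\tau$, make $s$ the left endpoint.
- Otherwise, return $\ell_k=s$.

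Unless it was set in Step 2(a), put $m_{k+1}=\ell_k$.

We say that a sequence of Wolfe steps has **Property (P)** if, for every $k$,

$$t_k\ge\tau\qquad\text{or}\qquad\ell_{k+1}\ge\min\Big\{2\ell_k,\frac{\lambda\|g_{k+1}\|}L\Big\}.\tag{P}$$

**Lemma 2.7.** *(i) Steps satisfying (1.2) and (1.4) have Property (P).*

*(ii) Algorithm 2.6 terminates, and its steps satisfy (1.2) and have Property (P).*

*Proof.* Write $G=\|g_{k+1}\|$.

(i) If $t_k<\tau$, then (1.4) and (2.4) give $h_{k+1}'(s)\le-\sigma-\tau$ for $0\le s\le\min\{2\ell_k,2\lambda G/L\}$. No such $s$ is a Wolfe step.

(ii) The doubling in Step 1 ends because $h$ is bounded below. In each bounded bracket of Step 1, $h'<-\sigma$ at the left endpoint. By the mean value theorem, $h'>-\delta_1$ at some point of the bracket. Since $\delta_1<\sigma$ and $h'$ is continuous, the brackets cannot shrink to a point. Step 3 terminates for the same reason, with the levels $\tau$ and $2\tau$.

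In Step 2, let $G^+=\|g(x_k+\ell v_k)\|$. Suppose that $m\le2\lambda G^+/L$ and that the inequality in (b) fails. Integrating (2.4) gives

$$h^+(m)\le2\tau m-(\sigma+2\tau)m\le-\delta_1m,$$

so (a) holds. Thus Step 2 ends, and its final value satisfies $m\ge\min\{2\ell,\lambda G^+/L\}$.

The length $\ell$ is a Wolfe step. A length $s$ returned by Step 3 satisfies $h'(s)\ge\tau$ and

$$h(s)\le-\delta_1\ell+4\tau\ell=-3\delta\ell\le-\delta s,$$

so it is also a Wolfe step.

If $t_k<\tau$ and the method continues, then the step was returned by Step 2(a). Hence $h_{k+1}(m_{k+1})\le-\delta_1m_{k+1}$. The next search then either accepts $m_{k+1}$ in Step 1 or makes it a left endpoint. Steps 2 and 3 never shorten the candidate, so $\ell_{k+1}\ge m_{k+1}\ge\min\{2\ell_k,\lambda G/L\}$. □

For $\varepsilon>0$, replacing $f(x)$ by $(L/\varepsilon^2)f(\varepsilon x/L)$ has the following effect:

$$L\to1,\quad g_k\to\frac{g_k}\varepsilon,\quad U_k\to\varepsilon U_k,\quad \ell_k\to\frac{L\ell_k}\varepsilon,\quad D\to\frac{LD}\varepsilon,\quad\Delta\to\frac{L\Delta}{\varepsilon^2}.\tag{2.5}$$

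It preserves $t_k$, (1.2), (1.4), and (P). We state the last two lemmas in these units.

Put $\bar b=1/(1+\tau)$ and $q=(1+\bar b)/2$. Fix $V\ge1$ such that

$$\bar bU+1+\log_2(1+U)\le qU\le U-\tfrac12\qquad(U\ge V).\tag{2.6}$$

Call step $k$ *short* if $\ell_k<c_0:=\min\{\lambda/2,(1-\sigma)/V\}$, and *long* otherwise. Define

$$z_k=\max\{0,\log_2(\lambda/\ell_k)\},\qquad\Phi_k=U_k+z_k.$$

When $L=1$, (2.3) gives $z_k\le\max\{0,\log_2U_k\}$, and therefore $U_k\le\Phi_k\le2U_k$.

**Lemma 2.8.** *Let $L=1$, let the steps have Property (P), and let $\|g_k\|\ge1$ for $i\le k\le j$. For $i\le k<j$, we have $\Phi_{k+1}\le\Phi_k+V$. If step $k$ is short, then $\Phi_{k+1}\le\Phi_k-1/2$, and*

$$\Phi_{k+1}\le q\Phi_k\quad\text{if }t_k\ge\tau,\qquad z_{k+1}\le z_k-1\quad\text{if }t_k<\tau.\tag{2.7}$$

*Consequently,*

$$j-i+1\le C\Big(U_i+\sum_{k=i}^j\ell_k\Big).\tag{2.8}$$

*Proof.* A short step has $z_k>1$ and, by (2.3), $U_k>V$.

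Suppose that $t_k\ge\tau$. Then $b_k\le\bar b$, so (2.2) gives $U_{k+1}\le\bar bU_k+1$. Hence

$$\Phi_{k+1}\le\bar bU_k+1+\log_2(1+U_k).$$

By (2.6), this is at most $qU_k\le U_k-1/2$ if $U_k\ge V$, and at most $V$ otherwise.

Suppose that $t_k<\tau$. Then (P) gives $z_{k+1}\le\max\{0,z_k-1\}$. Also $U_{k+1}\le\sqrt{U_k^2+1}$, which is at most $U_k+1$, and at most $U_k+1/2$ for a short step. This proves the one-step assertions.

Let $M$ be the number of long steps among $i,\dots,j$. Summation gives

$$0\le\Phi_j\le2U_i-\tfrac12(j-i-M)+VM.$$

Since $M\le c_0^{-1}\sum_{k=i}^j\ell_k$, and $U_i+\ell_i\ge2\sqrt{1-\sigma}\ge1$ by (2.3), inequality (2.8) follows. □

The next lemma adapts an idea of Gilbert and Nocedal [10]: many long steps in nearly the same direction cannot fit into a bounded level set.

**Lemma 2.9.** *Let $L=1$ and $D<\infty$, and let the steps have Property (P). If $\|g_k\|\ge1$ for $k\le N$, then $U_k\le CD$ for $k\le N$.*

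*Proof.* By (2.3), $D\ge\ell_1\ge1-\sigma>1/2$. Let $\bar U=C_1D$, where $C_1$ is a sufficiently large constant. Suppose that $j\le N$ is the first index with $U_j>\bar U$. Put $M=\lfloor\bar U/12\rfloor$ and $i=j-M$. Since $j\ge U_j^2>\bar U^2$ by (2.2), we have $i\ge1$.

For $i\le k<j$, (2.2) gives $\bar U^2<b_k^2U_k^2+M$, while $U_k\le\bar U$. For large $C_1$, this forces $U_k\ge\bar U/2$ and $b_k>\bar b$. In particular, $t_k<\tau$.

It follows from (2.2) that $\|v_{k+1}-v_k\|\le6/\bar U$ for $i\le k<j$. Hence $\|v_k-v_i\|\le1/2$ and $v_i^Tv_k\ge1/2$. Moreover, $\ell_i\ge\lambda/\bar U$ by (2.3), so (P) gives $\ell_k\ge\lambda$ as soon as $k-i\ge\log_2\bar U$. Therefore

$$D\ge v_i^T(x_j-x_i)\ge\frac\lambda2(M-\log_2\bar U-1)\ge\frac{\lambda\bar U}{48}$$

for large $C_1$. This is impossible if also $C_1>48/\lambda$. □

## 3. Global Convergence Property

The first theorem holds for all Wolfe steps and all $0<\delta<\sigma<1$. It contains [1, Theorem 3.1] and measures what each overshooting step contributes.

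**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $S_N=\sum_{k\le N}\min\{1,\max\{t_k,0\}\}$. Then Algorithm 2.2 satisfies*

$$\min_{k\le N}\|g_k\|^2\le\frac{L\Delta}{\delta(1-\sigma)\max\{\ln(N+1),\,\tfrac34S_N\}}.\tag{3.1}$$

*In particular, $\liminf\|g_k\|=0$.*

*Proof.* Let $\varepsilon=\min_{k\le N}\|g_k\|$. Define $W_1=1$ and $W_{k+1}=b_k^2W_k+1$. By (2.2), $\varepsilon^2U_k^2\le W_k\le k$ for $k\le N$. Hence (2.3) gives

$$\Delta\ge\frac{\delta(1-\sigma)\varepsilon^2}L\sum_{k\le N}\frac1{W_k}.$$

The sum is at least $\ln(N+1)$. It is also at least $\sum_{k\le N}(1-b_k^2)$, because

$$0\le\ln W_{N+1}=\sum_{k\le N}\ln\Big(b_k^2+\frac1{W_k}\Big)\le\sum_{k\le N}\Big(b_k^2-1+\frac1{W_k}\Big).$$

Finally, $1-b_k^2\ge1-(1+\bar t)^{-2}\ge3\bar t/4$, where $\bar t=\min\{1,\max\{t_k,0\}\}$. □

The following theorem is our main result. It requires no lower bound on $S_N$.

**Theorem 3.2.** *Suppose that Assumption 2.1 and (1.5) hold. Let the steps of Algorithm 2.2 satisfy (1.2) and (1.4), or be computed by Algorithm 2.6. More generally, let them have Property (P). Then, for every $N$,*

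$$\min_{k\le N}\|g_k\|\le C\min\left\{\Big(\frac{L^2\Delta^2}N\Big)^{1/4},\ \Big(\frac{L^2\Delta D}N\Big)^{1/3}\right\},\tag{3.2}$$

*where $C$ depends only on $\delta,\sigma,\tau$. In particular, under the hypotheses of [1] on $f$, a point with $\|g_k\|\le\varepsilon$ is reached in $O(\varepsilon^{-3})$ iterations.*

*Proof.* By Lemma 2.7, Property (P) holds in all cases. Apply (2.5) with $\varepsilon=\min_{k\le N}\|g_k\|$. In the new units, $U_1\le1\le\ell_1/(1-\sigma)$, so (2.8) gives

$$\sum_{k\le N}\ell_k\ge cN.$$

By (2.2) and Lemma 2.9, $U_k\le\min\{\sqrt N,CD\}$ for $k\le N$. Therefore

$$\Delta\ge\delta\sum_{k\le N}\frac{\ell_k}{U_k}\ge\frac{cN}{\min\{\sqrt N,CD\}}.$$

Thus $N\le C\Delta^2$ and $N\le C\Delta D$. In the original units, these inequalities read $N\le CL^2\Delta^2\varepsilon^{-4}$ and $N\le CL^2\Delta D\varepsilon^{-3}$. □

**Remark 3.3.** Suppose that $g$ is $L$-Lipschitz on $\mathbb R^n$, $D<\infty$, and $\mathrm{tol}=\varepsilon$. For fixed $f,x_1,m_1$, each call of Algorithm 2.6 then costs $O(\log(1/\varepsilon))$ evaluations.

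Indeed, $U_k\le CLD/\varepsilon^2$ by Lemma 2.9. The proof of Lemma 2.7 shows that every bracket has length at least $c/(LU_k)$, and that Step 2 ends once $m\le2\lambda\varepsilon/L$. The trial lengths satisfy $\min\{\ell_k,\lambda\varepsilon/L\}\le m_{k+1}\le2D$, and doubling stops once $s>D$. Together with (2.3), this bounds the length of each loop by $O(\log(1/\varepsilon))$.

The same steps give linear convergence without convexity.

**Theorem 3.4.** *In addition to the hypotheses of Theorem 3.2, suppose that $\|g(x)\|^2\ge2\mu(f(x)-\inf f)$ on $\Omega$, where $0<\mu\le L$. Then*

$$f_k-\inf f\le4\Delta\exp\big(-c(\mu/L)^2k\big).\tag{3.3}$$

*Proof.* For $j\ge0$, put

$$I_j=\{k:4^{-j-1}\Delta<f_k-\inf f\le4^{-j}\Delta\},\qquad\varepsilon_j^2=2\mu\,4^{-j-1}\Delta.$$

Each $I_j$ consists of consecutive indices, and $\|g_k\|\ge\varepsilon_j$ on it. It is finite by Theorem 3.1. Let $n_j=|I_j|$ and $w_j=\sum_{i\le j}4^{i-j}n_i$, with $w_{-1}=0$.

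For $k\in I_j$, (2.2) gives

$$\varepsilon_j^2U_k^2\le\varepsilon_j^2\sum_{l\le k}\|g_l\|^{-2}\le w_j.$$

By (2.3),

$$\delta\sum_{k\in I_j}\ell_k\le\frac{\sqrt{w_j}}{\varepsilon_j}\,4^{-j}\Delta=\frac{2\varepsilon_j\sqrt{w_j}}\mu.$$

Applying (2.8), after the scaling (2.5) with $\varepsilon=\varepsilon_j$, we obtain $n_j\le K\sqrt{w_j}$ with $K=CL/\mu$. Hence

$$w_j=\tfrac14w_{j-1}+n_j\le\tfrac14w_{j-1}+\tfrac12w_j+\tfrac12K^2.$$

By induction, $n_j\le w_j\le2K^2$. If $k\in I_j$, then $k\le2K^2(j+1)$, so $f_k-\inf f\le4\Delta\cdot4^{-k/(2K^2)}$. □

We next replace the lower limit by a limit. Functions that are constant on no segment are called hemivariate by Ortega and Rheinboldt [11], who used this property to prove that step lengths tend to zero.

**Theorem 3.5.** *In addition to the hypotheses of Theorem 3.2, suppose that $\Omega$ is bounded and that $f$ is constant on no nondegenerate segment in $\Omega$. Suppose also that $h_k'\le B$ on $[0,\ell_k]$ for some $B\ge0$ independent of $k$, as holds for the steps of Lemma 2.5. Then*

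$$\lim_{k\to\infty}\|g_k\|=0.\tag{3.4}$$

The condition on segments is automatic if $f$ is real analytic on $\mathbb R^n$ and $\Omega$ is bounded, since otherwise $\Omega$ would contain a whole line.

*Proof.* Let $\bar f=\lim f_k$. By (2.3), $\sum U_k^{-2}<\infty$, so $U_k\to\infty$. On the segment $[x_k,x_{k+1}]$,

$$f_{k+1}-BD/U_k\le f\le f_k+BD/U_k.$$

If $\ell_k\not\to0$, a subsequence of these segments converges to a nondegenerate segment on which $f=\bar f$. This is excluded, so $\ell_k\to0$.

Suppose that (3.4) fails. Then some subsequence $x_i$ converges to a point $\bar x$ with $g(\bar x)\ne0$. After scaling, we may assume that $L=1$ and that $\|g\|\ge1$ on the closed ball with center $\bar x$ and some radius $2r>0$.

Let $j=j(i)$ be the first index after $i$ with $\|x_j-\bar x\|>r$. It exists by Theorem 3.1. For large $i$, all steps $i,\dots,j$ are short and $\|g_k\|\ge1$ for $i\le k\le j$. By Lemma 2.8, $\Phi_k$ decreases on this range.

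For an integer $m\ge0$, consider the indices $k\in[i,j]$ with $q^{-m}<\Phi_k\le q^{-m-1}$. They are consecutive. By (2.7), all but the last have $t_k<\tau$, so $z_k$ falls by at least one at each of them except the last. Since $q>1/2$, we have $0\le z_k\le m+1$. Thus there are at most $m+2$ such indices.

Because $\Phi_k\ge U_k\to\infty$, only values $m\ge m(i)$ occur, where $m(i)\to\infty$. Consequently,

$$\sum_{k=i}^j\frac1{U_k}\le2\sum_{k=i}^j\frac1{\Phi_k}\le2\sum_{m\ge m(i)}(m+2)q^m\longrightarrow0.$$

By (2.2), $\max_{i\le k\le j}\|v_k-v_i\|\to0$.

Pass to a further subsequence with $v_i\to v$, and put $s_k=\sum_{l=i}^{k-1}\ell_l$. Uniformly for $i\le k\le j$,

$$\|x_k-x_i-s_kv_i\|\le o(1)\,s_k.$$

Since $\|x_j-x_i\|\to r$, it follows that $s_j\to r$. The increments of $s_k$ tend to zero, so every point $\bar x+sv$ with $0\le s\le r$ is an accumulation point of the iterates. Hence $f=\bar f$ on this segment, a contradiction. □

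## 4. Worst-Case Examples

In this section we show that (3.2) has the correct dependence on all its parameters for the class of steps satisfying (1.2) and (1.4). This does not exclude better bounds for a more selective line search.

We use the dimension-free extension theorem of Wells [13], in the form given in [14, Section 1 and Theorem 3.4]. Let $E\subset\mathbb R^n$, and let $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy

$$|F(x)-F(y)-G(y)^T(x-y)|\le M\|x-y\|^2,\qquad\|G(x)-G(y)\|\le M\|x-y\|\tag{4.1}$$

for all $x,y\in E$. Then there is an $f\in C^1(\mathbb R^n)$ with $f=F$ and $\nabla f=G$ on $E$, whose gradient has Lipschitz constant at most an absolute multiple of $M$.

**Theorem 4.1.** *Suppose that (1.5) holds. There are $c,C>0$ with the following property. Whenever $C\varepsilon^2/L\le\Delta\le LD^2<\infty$, there exist a dimension $n$, a function $f$ with $L$-Lipschitz gradient on $\mathbb R^n$, and a run of Algorithm 2.2 such that*

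- *$f_1-\inf f\le\Delta$ and $\operatorname{diam}\Omega\le D$;*
- *the steps satisfy (1.2), (1.4), and $|t_k|\le\sigma$;*
- *$\|g_k\|\ge\varepsilon$ for all $k\le c\min\{L^2\Delta^2\varepsilon^{-4},\,L^2\Delta D\varepsilon^{-3}\}$.*

*Proof.* It suffices to find a constant $K\ge1$ and, for all $1\le R\le H\le R^2$, an example such that

$$\operatorname{Lip}(g)\le K,\quad f_1-\inf f\le KH,\quad\operatorname{diam}\Omega\le KR,\quad\|g_k\|\ge1/K\ \ (k\le RH).\tag{4.2}$$

Indeed, take

$$H=\frac{L\Delta}{K^6\varepsilon^2},\qquad R=\min\Big\{H,\frac{LD}{K^3\varepsilon}\Big\},$$

and replace $f(x)$ by $(K^3\varepsilon^2/L)f(Lx/(K^2\varepsilon))$. The hypotheses, with $C=K^6$, ensure that $1\le R\le H\le R^2$.

Let $N=\lceil RH\rceil$. Below, $\eta>0$ is a sufficiently small constant, depending only on $\sigma$ and $\tau$. The constants in $O(\cdot)$ are absolute.

*Step 1: the points.* Take the broken line through orthonormal vectors $e_1,e_2,\dots$, and round each corner by a circular arc of one fixed small radius. Its arc-length parametrization $\Gamma$ has a Lipschitz derivative and satisfies

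$$\|\Gamma(s)\|\le1,\qquad\|\Gamma(s)-\Gamma(s')\|\ge c_1\min\{|s-s'|,1\}$$

for an absolute $c_1>0$. The last inequality holds because all corners are congruent and nonadjacent edges are at distance at least one. Only finitely many coordinates will be used. Let $e_0$ be one further orthonormal vector.

Set

$$\rho=\frac R{\eta^2},\qquad p_k=\rho\Gamma(k/\rho),\qquad T_k=p_{k+1}-p_k,\qquad Y_k=\min\Big\{\sqrt{\eta^{-2}+\eta k},\frac R\eta\Big\}.$$

Then $\|T_k\|^2=1-O(\rho^{-2})$ and $\|T_{k+1}-T_k\|=O(1/\rho)$. Also $1/\eta\le Y_k\le\eta\rho$ and $0\le Y_{k+1}^2-Y_k^2\le\eta$. Define

$$u_k=Y_kT_k+\tfrac12(-1)^ke_0,\qquad x_1=p_1,\qquad x_{k+1}=x_k+\frac{u_k}{Y_k}.$$

The alternating series estimate gives $x_k=p_k+O(\eta)e_0$. In particular,

$$\|x_j-x_k\|\ge c_1\min\{|j-k|,\rho\}.\tag{4.3}$$

Fix an absolute integer $J>10/c_1$, and take $\eta$ so small that $\rho\ge J$. For $|j-k|\le J+6$,

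$$v_j=v_k+O(\eta),\qquad x_j-x_k=(j-k)v_k+O(\eta).\tag{4.4}$$

*Step 2: the gradients.* Put $g_1=-u_1/U_1^2$, so that $\|g_1\|\ge\eta/2$. For $\omega=u_{k+1}-u_k$, we have

$$\omega=(-1)^{k+1}e_0+O(\eta),\qquad\omega^Tu_k=\tfrac12\big(U_{k+1}^2-U_k^2-\|\omega\|^2\big)=-\tfrac12+O(\eta).$$

Let $y(t)=u_{k+1}-b(t)u_k=\omega+(1-b(t))u_k$. There is a $t^*>0$ with $t^*=O(U_k^{-2})$ and $y(t^*)^Tu_k=0$. The continuous function

$$t\longmapsto(1+tb(t))\,y(t)^Tu_k+t\|y(t)\|^2$$

is negative at $0$ and positive at $t^*$. Choose a zero $t_k\in(0,t^*)$, and put

$$g_{k+1}=-(1+t_kb(t_k))\frac{y(t_k)}{\|y(t_k)\|^2}.$$

Then $g_{k+1}^Tu_k=t_k=O(\eta^2)$, identity (2.1) holds, and $g_{k+1}^Tu_{k+1}=-1$. Since $y(t_k)=\omega+O(\eta)$, we also have $\|g_{k+1}\|=1+O(\eta)$. From $u_{i+2}-u_i=O(\eta)$, it follows that

$$g_{i+1}^Tu_i=O(\eta),\qquad g_{i+2}^Tu_i=-1+O(\eta),\qquad g_{i+3}^Tu_i=O(\eta).\tag{4.5}$$

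*Step 3: the function near the points.* For an absolute constant $B\ge1$, define

$$f_1=0,\qquad f_{k+1}=f_k-\frac B{Y_k},\qquad A_k(x)=f_k+g_k^T(x-x_k).$$

Consider $x=x_i+su_i/Y_i$ with $1\le s\le3$. For $|j-l|\le3$, we have $g_j^Tu_l=O(1)$. Hence $g_j^T(x-x_j)=O(1/Y_i)$ for $i+1\le j\le i+3$. Since $Y_{i+2}\le2Y_i$, we can fix $B$ so large that

$$A_{j+1}(x)\le A_j(x)\qquad(j=i+1,\,i+2).\tag{4.6}$$

Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $\chi_j(x)=\chi(v_j^T(x-x_j))$. On the open ball $\mathcal B_k$ with center $x_k$ and radius $5$, define

$$F=A_{k_0}+\sum_{j=k_0}^{k+6}\chi_j\,(A_{j+1}-A_j),\qquad k_0=\max\{1,k-6\}.$$

By (4.3), two such balls meet only if their indices differ by less than $J$. By (4.4), for $|j-k|\le J+6$, the function $\chi_j$ equals $1$ on $\mathcal B_k$ if $j\le k-6$, and equals $0$ there if $j\ge k+6$. The sums therefore telescope to the same function on overlaps.

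On $\mathcal B_k$, the quantities $|F-f_k|$, $\|\nabla F\|$, and $\|\nabla^2F\|$ are $O(1)$. Moreover, $F=A_k$ near $x_k$.

Now let $x=x_i+su_i/Y_i$ with $1\le s\le3$. By (4.4), near $x$ we have $F=(1-\chi_j)A_j+\chi_jA_{j+1}$, where $j=i+1$ if $s\le2$, and $j=i+2$ otherwise. Thus

$$\nabla F(x)^Tu_i=(1-\chi_j)g_j^Tu_i+\chi_jg_{j+1}^Tu_i+(\nabla\chi_j^Tu_i)(A_{j+1}-A_j).$$

Since $v_j^Tu_i>0$, the last term is nonpositive by (4.6). By (4.5), the whole expression is at most $\tau$ for small $\eta$. This is the second alternative in (1.4).

Also $|t_i|\le\sigma$ and $f_i-f_{i+1}=B/Y_i\ge\delta\ell_i/U_i$. Hence the strong Wolfe conditions hold.

*Step 4: the extension.* Fix $\eta$, so that constants $C$ may now depend on it. We have

$$\sum_{k\le N}\frac B{Y_k}\le C\Big(\sqrt N+\frac NR\Big)\le CH.$$

Using $H\le\rho^2$ and (4.3), we obtain, for $j,k\le N+1$,

$$|f_j-f_k|\le C\min\{|j-k|,H\}\le C\|x_j-x_k\|^2.\tag{4.7}$$

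Let $E_1$ be the union of the closed balls of radius $4$ about $x_1,\dots,x_{N+1}$. It contains all the segments examined in Step 3 for $i\le N$. Let $E_2$ be the set of points at distance at least $5+\sqrt H$ from all these centers. Prescribe $(F,\nabla F)$ on $E_1$ and $(1,0)$ on $E_2$. These data satisfy (4.1) with $M=C$, as follows.

- Two points of $E_1$ at distance less than one lie in a common ball $\mathcal B_k$, where the Hessian is bounded.
- For two points of $E_1$ at distance at least one, use (4.7) and the bounds on $|F-f_k|$ and $\|\nabla F\|$.
- A point of $E_1$ and a point of $E_2$ are at least $1+\sqrt H$ apart. Their prescribed values differ by at most $CH$, and their prescribed gradients are bounded.
- On $E_2$, the data are constant.

Let $f$ be the resulting extension. Its gradient is $C$-Lipschitz. Since $f=1>f_1$ on $E_2$, the level set avoids $E_2$. Hence $\operatorname{diam}\Omega\le C(\rho+\sqrt H)\le CR$. Every point outside $E_2$ is within $5+\sqrt H$ of some $x_k$, so Taylor's inequality gives $\inf f\ge-CH$.

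By Lemma 2.3 and induction, Algorithm 2.2 with the prescribed steps generates $x_1,\dots,x_{N+1}$. The run can be continued by Lemma 2.5. Since $\|g_k\|\ge\eta/2$ for $k\le N$, this proves (4.2). □
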